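# A Short Proof of Consistency for Associative Classification, with the Exact Support Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof that the finite connected union procedure for Associative Classification (AC) is strongly universally consistent. The support condition originally stated for this result is insufficient, and we replace it by one that is necessary and sufficient.

## 1 Introduction

Let $D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ be an i.i.d. sample in $\mathbb R^d\times\{0,1\}$. The AC procedure of Anonymous [n.d.] turns it into a classifier in two steps:

Step 1. Divide $\mathbb R^d$ into cells of volume $K_{1,n}$. Keep each connected union of at most $K_{2,n}$ cells that has support at least $s_n$ and whose cells share a majority label.

Step 2. Arrange these unions in a decision list [Rivest, 1987], with one default label for the remaining points.

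Theorem 4.1 of that paper, which we call *the original theorem*, asserts strong consistency under

$$\text{(a) } \sqrt[d]{K_{1,n}K_{2,n}}\to0,\qquad \text{(b) } nK_{1,n}\to\infty,\qquad \text{(c) } s_n\to0 .$$

**The original theorem is false as stated.** Its conditions allow Step 1 to keep nothing, so that the classifier is constant (Proposition 4.2). We prove its conclusion with (c) replaced by

$$s_n=O(K_{1,n})\quad\text{and}\quad s_n=o(K_{1,n}K_{2,n}),$$

and show that universal consistency fails whenever this condition does. Our proof therefore covers every parameter sequence for which the original assertion holds for all distributions. It also needs less than (a), since $K_{2,n}$ may grow arbitrarily fast.

The proof works on the fixed grid and never analyzes the random partition made by the list. Hoeffding's inequality is its only concentration tool, and no consistency theorem is invoked.

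## 2 Decision list classifiers

Suppose Step 1 has selected finitely many sets. The complement of their union is the *default region*. Each selected set, and the default region, is labelled by a majority vote of the sample points it contains, with ties going to $0$.

Step 2 orders the selected sets. The prediction $g_n^{AC}(x)$ is the label of the first one containing $x$, or the default label if there is none. Anonymous [n.d.] chooses an order with the least training error. Our results hold for every order.

## 3 Preliminaries for Analysis

Let $(X,Y)$ be an independent test pair. Write $L(g)=\mathbb P(g(X)\ne Y)$, $L^*=\inf_g L(g)$ and $L_n^{AC}=\mathbb P(g_n^{AC}(X)\neq Y\mid D_n)$. Let $\mu$ be the law of $X$, $\mu_n$ its empirical version, and $\lambda$ Lebesgue measure. Put $t^-=\max(-t,0)$ and

$$f(x)=\mathbb E[2Y-1\mid X=x],\qquad \sigma(A)=\int_A f\,d\mu,\qquad \sigma_n(A)=\frac1n\sum_{i=1}^n(2Y_i-1)\mathbf 1[X_i\in A].$$

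Thus $\mathbb E\sigma_n(A)=\sigma(A)$, and the sign of $\sigma_n(A)$ records the majority in $A$.

For a classifier $g$, let $G=2g-1$. Its error probability given $X=x$ is $(1-G(x)f(x))/2$, and the smallest possible value is $(1-|f(x)|)/2$. Hence

$$L(g)-L^*=\int (Gf)^-\,d\mu. \tag{1}$$

## 4 The finite connected union model

The procedure is specified as follows.

Step 1. The *cells* are the boxes $\prod_{m=1}^d[i_mh_{m,n},(i_m+1)h_{m,n})$, indexed by $i\in\mathbb Z^d$. They have volume $K_{1,n}$ and diameter $r_n$. A face-connected union $A$ of at most $K_{2,n}$ cells is selected if it has both of these properties:

- *Support:* $\frac1n\sum_i\mathbf 1[X_i\in A,\ Y_i=y]\ge s_n$ for some $y\in\{0,1\}$.
- *Common majority:* either $\sigma_n(C)>0$ for all cells $C\subseteq A$, or $\sigma_n(C)<0$ for all of them.

Step 2. Form the list as in Section 2.

The grid, the integer $K_{2,n}\ge1$ and the threshold $s_n\in[0,1]$ are deterministic. The volume $K_{1,n}$ is a positive real. (The original paper calls it an integer at one point, but then (a) could never hold.) For cubes, $r_n=\sqrt d\,\sqrt[d]{K_{1,n}}$, so (a) implies condition (a′) below.

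**Theorem 4.1.** *Suppose that*

*(a′) $r_n\to0$,*

*(b) $nK_{1,n}\to\infty$, and*

*(c′) $s_n=O(K_{1,n})$ and $s_n=o(K_{1,n}K_{2,n})$.*

*Then, for every distribution of $(X,Y)$, we have $L_n^{AC}\to L^*$ almost surely.*

*Proof.* The function $G_n=2g_n^{AC}-1$ takes a single value $G_n(C)$ on each cell $C$. Let

$$\ell_n(C)=\big(G_n(C)\,\sigma_n(C)\big)^-$$

be the margin by which the sample in $C$ outvotes this prediction. Part 1 bounds the excess risk in terms of these margins, and Part 2 shows that their sum vanishes. The textbook facts we use are stated in Section 5.

**Part 1: Reduction to the margins.**

Fix $\delta>0$. By inner regularity, there are compact sets $F_0\subseteq\{f\le0\}$ and $F_1\subseteq\{f>0\}$ whose union $F$ satisfies $\mu(F^c)\le\delta$. Take an open ball $S\supset F$, of volume $V$. At most $V/K_{1,n}$ cells lie in $S$.

Let $\mathcal C_n$ be the set of cells meeting $F$. Disjoint compact sets are at positive distance. So by (a′), for large $n$, each $C\in\mathcal C_n$ lies in $S$ and meets only one of $F_0,F_1$. Then $G_nf$ does not change sign on $C\cap F$, and

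$$\int_{C\cap F}(G_nf)^-d\mu=\big(G_n(C)\,\sigma(C\cap F)\big)^-\le\mu(C\setminus F)+|\sigma_n(C)-\sigma(C)|+\ell_n(C).$$

Summing over $\mathcal C_n$ and using (1) gives

$$0\le L_n^{AC}-L^*\le2\delta+\Delta_n+R_n, \tag{2}$$

where

$$\Delta_n=\sum_{C\subseteq S}|\sigma_n(C)-\sigma(C)|,\qquad R_n=\sum_{C\in\mathcal C_n}\ell_n(C).$$

Now $\Delta_n$ is the maximum of $\sum_{C\subseteq S}\pm(\sigma_n(C)-\sigma(C))$ over all choices of signs. Each choice gives a centered average of $n$ independent variables which, before centering, lie in $[-1,1]$. Hoeffding's inequality and a union bound yield

$$\mathbb P(\Delta_n\ge t)\le 2^{V/K_{1,n}}e^{-nt^2/2}.$$

By (b), this is summable for every $t>0$. The Borel–Cantelli lemma gives $\Delta_n\to0$ almost surely.

**Part 2: The margins vanish.**

For a cell $C$, let $C_0=C,C_1,C_2,\dots$ be the successive cells in the first coordinate direction. We claim that

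$$\ell_n(C)\le\frac{s_n}{p}+\max_{0\le j<p}|\sigma_n(C_j)-\sigma_n(C)|\qquad(p=1,\dots,K_{2,n}). \tag{3}$$

Suppose not. Since $|\sigma_n(C)|\ge\ell_n(C)$, the numbers $\sigma_n(C_0),\dots,\sigma_n(C_{p-1})$ then have a common sign, and each exceeds $s_n/p$ in absolute value. So $C_0\cup\dots\cup C_{p-1}$ is selected. But every selected set containing $C$ carries the majority label of $C$. Hence $\ell_n(C)=0$, a contradiction.

Taking $p=1$ gives $\ell_n(C)\le s_n$, and so $R_n\le Vs_n/K_{1,n}$. *If $s_n=o(K_{1,n})$, this and (2) already finish the proof.*

For the full range (c′), choose $b$ with $s_n\le bK_{1,n}$ and fix an integer $k\ge1$. Fact 5.2 provides a compact Lebesgue-null set $N$, a uniformly continuous function $\phi$, and a measure $\rho$ of total mass at most $k^{-2}$ such that

$$\Big|\sigma_n(C)-\int_C\phi\,d\lambda\Big|\le e_n(C):=|\sigma_n(C)-\sigma(C)|+\rho(C)\qquad\text{if }C\cap N=\emptyset. \tag{4}$$

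Call $C_0,\dots,C_{k-1}$ the *row* of $C$. For large $n$, the row of every $C\in\mathcal C_n$ lies in $S$. There are two kinds of cells in $\mathcal C_n$.

- *The row meets $N$.* These cells lie in the closed $kr_n$-neighborhood of $N$, whose volume tends to $\lambda(N)=0$ by compactness. Since $\ell_n(C)\le s_n\le b\lambda(C)$, they contribute $o(1)$ to $R_n$.

- *The row misses $N$.* By uniform continuity, the integrals of $\phi$ over the cells of a row differ by $o(K_{1,n})$, uniformly over rows. Apply (3) with $p=\min(k,K_{2,n})$. Condition (c′) gives $s_n/p\le(b/k+o(1))K_{1,n}$, so by (4),
$$\ell_n(C)\le\big(b/k+o(1)\big)K_{1,n}+\sum_{j=0}^{k-1}e_n(C_j).$$

There are at most $V/K_{1,n}$ rows, and no cell belongs to more than $k$ of them. Therefore

$$R_n\le bV/k+k(\Delta_n+k^{-2})+o(1).$$

On the event $\Delta_n\to0$, we get $\limsup R_n\le(bV+1)/k$ for every $k$, so $R_n\to0$. Letting $\delta\to0$ along a sequence in (2) completes the proof. □

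The next two results show that the change from (c) to (c′) is unavoidable. Neither is used in the proof above.

**Proposition 4.2.** *Let $d=1$, let $X$ be uniform on $[0,1)$, and let $Y=\mathbf 1[X\ge1/2]$. The parameters*

$$K_{1,n}=n^{-1/2},\qquad K_{2,n}=1,\qquad s_n=n^{-1/4}$$

*satisfy (a), (b) and (c). However, $L^*=0$, while almost surely $L_n^{AC}=1/2$ for all large $n$.*

*Proof.* Conditions (a)–(c) and $L^*=0$ are immediate. The candidate sets are single cells, and $\lceil\sqrt n\rceil$ of them meet $[0,1)$. For $n\ge16$, each has probability at most $s_n/2$. By Hoeffding's inequality,

$$\mathbb P(\text{some cell is selected})\le\lceil\sqrt n\rceil e^{-\sqrt n/2}.$$

This is summable, so almost surely nothing is selected for large $n$. The classifier is then constant, and either constant has error $1/2$. □

**Theorem 4.3.** *If (a′) holds and (c′) fails, there is a distribution with bounded $X$ for which $L^*=0$ and $\limsup_n\mathbb E L_n^{AC}\ge1/4$. Consequently, under (a′) and (b), condition (c′) is necessary and sufficient for universal consistency, weak or strong.*

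*Proof.* We take $X$ uniform on a bounded Borel set $E$ of positive volume. Let $Y$ indicate whether the first coordinate of $X$ exceeds its median. Then $L^*=0$, and both constant classifiers have error $1/2$.

Let $W_n(x,q)$ be the union of the cells whose index differs from that of the cell of $x$ by less than $q$ in every coordinate. We shall choose $E$ so that, for infinitely many $n$, some integer $q$ has these properties:

1. Almost surely, each selected set lies in $W_n(x,q)$ for each of its points $x$.
2. $(2q)^dK_{1,n}/\lambda(E)\le s_n/4$.

This suffices. Property 2 gives $\mu(W_n(x,q))\le s_n/4$, so by property 1 and Markov's inequality,

$$\mathbb P(x\text{ lies in a selected set})\le\mathbb P\big(\mu_n(W_n(x,q))\ge s_n\big)\le\tfrac14 .$$

The classifier is constant outside the selected sets. Integrating over $x$ gives $\mathbb EL_n^{AC}\ge\frac12-\frac14$.

*Case 1: $s_n/K_{1,n}$ is bounded.* Since (c′) fails, there is $c>0$ with $s_n\ge cK_{1,n}K_{2,n}$ for infinitely many $n$. Along these $n$, $K_{2,n}$ is bounded by some integer $q$, so connectedness gives property 1. Any cube $E$ of volume at least $4(2q)^d/c$ gives property 2.

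*Case 2: $s_n/K_{1,n}$ is unbounded.* Put $q_j=d\,2^{j+1}$ and choose $n_1<n_2<\cdots$ with $s_{n_j}\ge8(2q_j)^dK_{1,n_j}$. Call a cell of the $n_j$-th grid a *wall* if some coordinate of its index is congruent to $-1$ modulo $q_j$. Let $E$ be $[0,1)^d$ with the walls of all these grids removed.

In each coordinate we remove the last of every $q_j$ consecutive intervals, counting from $0$. Stage $j$ therefore removes volume at most $d/q_j=2^{-j-1}$. Hence $\lambda(E)\ge1/2$, which gives property 2 for $n=n_j$ and $q=q_j$.

Almost surely the walls contain no sample point, so they have no majority and belong to no selected set. A connected union of cells that avoids the walls stays between consecutive walls in each coordinate. This gives property 1. □

**Remark 4.4.** The original proof breaks down where it infers from $s_n\to0$ that the diameter of the default region tends to zero. In Proposition 4.2, that region is eventually the whole line. Part 2 above bounds the cost of the default label and needs no control of the region's diameter.

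**Remark 4.5.** Inequality (2) gives two settings in which (a′), (b) and the original condition (c) do suffice. If $X$ is discrete, take $F$ finite, so that $R_n\le|F|s_n\to0$. For arbitrary $X$, if the procedure is changed to label the default region by a separate vote in each cell, then $R_n=0$. That modification is the ordinary histogram rule.

## 5 Standard Facts

Part 1 uses inner regularity: under a finite Borel measure on $\mathbb R^d$, the measure of a Borel set is the supremum of the measures of its compact subsets. It also uses the following inequality.

**Fact 5.1** (Hoeffding [1963]). *If $\xi_1,\dots,\xi_n$ are independent and take values in an interval of length $w$, then for $t>0$,*

$$\mathbb P\Big(\frac1n\sum_i(\xi_i-\mathbb E\xi_i)\ge t\Big)\le e^{-2nt^2/w^2}.$$

The next fact is needed only when $s_n$ is not $o(K_{1,n})$.

**Fact 5.2.** *Let $\sigma$ be a finite signed Borel measure on $\mathbb R^d$ and let $\varepsilon>0$. There are a compact set $N$ with $\lambda(N)=0$, a continuous compactly supported function $\phi$, and a positive measure $\rho$ of total mass at most $\varepsilon$ such that $|\sigma(A)-\int_A\phi\,d\lambda|\le\rho(A)$ for every Borel set $A$ disjoint from $N$.*

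*Proof.* Write the Lebesgue decomposition as $\sigma=u\,d\lambda+\tau$, with $u\in L^1(\lambda)$ and $\tau$ carried by a Lebesgue-null Borel set. Inner regularity gives a compact subset $N$ of that set with $|\tau|(N^c)\le\varepsilon/2$. Continuous compactly supported functions are dense in $L^1(\lambda)$, so we can choose $\phi$ with $\int|u-\phi|\,d\lambda\le\varepsilon/2$. Set $\rho(A)=\int_A|u-\phi|\,d\lambda+|\tau|(A\setminus N)$. □

The measure theory used here can be found in Rudin [1987, Chapters 2, 3 and 6].

## 6 Related work

The procedure and the consistency question come from Anonymous [n.d.]. So does the observation that the common majority requirement makes the order of the list irrelevant to consistency. That paper appeals to the theorem of Lugosi and Nobel [1996] on data-dependent partitions, which rests on Vapnik–Chervonenkis theory. We know of no other consistency argument for this procedure.

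When $s_n=0$, the procedure agrees with the histogram rule except on tied or empty cells. Strong universal consistency of the histogram rule is classical [Devroye et al., 1996, Chapter 9]. Our argument reproves it along the way. Table 1 compares the approaches.

| Argument | Scope | Ingredients |
|---|---|---|
| Anonymous [n.d.] | Claims $s_n\to0$, which is insufficient | Lugosi–Nobel theorem, shatter coefficients, partition counting, Stirling's formula |
| Devroye et al. [1996] | Histogram rule, no threshold | Continuous approximation, cellwise variance bounds, McDiarmid's inequality |
| Part 1, and (3) with $p=1$ | $s_n=o(K_{1,n})$ | Two compact sets, Hoeffding's inequality |
| Parts 1 and 2 | The exact range (c′) | The same, with Fact 5.2 |

*Table 1: Consistency arguments and what they use.*

The devices in Part 1 are known. Writing a partitioning rule through a signed empirical measure is customary; see, for example, Csáji et al. [2023]. The union bound over signs is the usual proof of the Bretagnolle–Huber–Carol inequality [van der Vaart and Wellner, 1996], and Devroye [1983] used a multinomial bound of this type to prove strong consistency of density estimates. Passing to a compact set is a Luzin-type step, used for nearest neighbor rules by Collins et al. [2020], among others. The set $E$ in Case 2 of Theorem 4.3 is a variant of the fat Cantor set.

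For rule-based regression, Margot et al. [2019] prove weak consistency without shrinking cells. They assume that the region missed by the rules has vanishing mass, whereas here its cost has to be bounded from the parameters. To our knowledge, inequality (3), the counterexample and the characterization (c′) are new.

## 7 Conclusion

For shrinking grids with $nK_{1,n}\to\infty$, the finite connected union procedure is strongly universally consistent exactly when $s_n=O(K_{1,n})$ and $s_n=o(K_{1,n}K_{2,n})$. Sufficiency follows from a union bound on the fixed grid and one deterministic inequality along its rows.

## References

Anonymous. Consistency of associative classification based on decision lists. Manuscript, n.d.

Benoît Collins, Sushma Kumari, and Vladimir G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894, 2020.

Balázs Csanád Csáji, László Györfi, Ambrus Tamás, and Harro Walk. On rate-optimal partitioning classification from observable and from privatised data. arXiv:2312.14889, 2023.

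Luc Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *The Annals of Statistics*, 11(3):896–904, 1983.

Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Gábor Lugosi and Andrew Nobel. Consistency of data-driven histogram methods for density estimation and classification. *The Annals of Statistics*, 24(2):687–706, 1996.

Vincent Margot, Jean-Patrick Baudry, Frederic Guilloux, and Olivier Wintenberger. Consistent regression using data-dependent coverings. arXiv:1907.02306, 2019.

Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

Walter Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

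Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
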